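\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Xe}{\mathbb{X}_\varepsilon}
\newcommand{\Su}{\mathbb{S}}
\newcommand{\Bin}{\mathbf{B}}
\newcommand{\viol}{\mathsf{Viol}}
\newcommand{\Pw}{\mathsf{Pr}_{\mathbb{W}}}
\newcommand{\PN}{\mathsf{Pr}_{\mathbb{W}^N}}

\title{Probabilistic scaling of chance constrained sets:\\ A one-point proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the probabilistic scaling theorem of Mammarella, Mirasierra, Lorenzen, Alamo and Dabbene, with its original hypotheses and its original binomial bound. The theorem certifies that a set, rescaled on the basis of iid samples of random linear inequalities, lies inside the chance constrained set. The proof counts the samples violated by one fixed infeasible point and then takes one monotone limit. It needs no scenario theory, no quantiles and no treatment of ties. The same argument shows that, along a nested family of sets fixed in advance, each point may discard its own samples without any change in the confidence bound.
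\end{abstract}

\section{Introduction}

A design that must work under random uncertainty is often allowed to fail with a small probability $\varepsilon$. The designs meeting this requirement form the \emph{chance constrained set}. This set is in general nonconvex and hard to compute. In applications such as stochastic model predictive control, one therefore replaces it by a simple set that it contains.

\emph{Probabilistic scaling}, introduced in \cite{Alamo19} and developed for joint chance constraints by Mammarella et al.\ \cite{MMLAD}, builds such a set from samples. One fixes a center and a shape. For each of $N$ sampled constraints, one finds how far the shape can be inflated before it violates that constraint. The $r$ smallest factors are discarded and the next one is used. The main theorem of \cite{MMLAD} bounds, by a binomial tail independent of the dimension, the probability that the resulting set leaves the chance constrained set.

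The proofs known to us go through an intermediate statement about the distribution of the scaling factor of a new sample. They obtain it either from scenario optimization or, more briefly, from a quantile argument. Here we show that this statement can be bypassed, in two steps: i) a scale that is too large is exposed by a single infeasible point, and the procedure can reach that scale only if this point violates at most $r$ samples; ii) the events of reaching the various scales are nested, so no union bound is needed. Both steps have precedents, credited in Section~\ref{sec:pointwise}. Our contribution is to combine them into a direct proof of the scaling theorem. The proof also certifies sets for which the intermediate statement is false.

Section~\ref{sec:formulation} sets up the problem and Section~\ref{sec:overview} reviews earlier arguments. The complete proof is in Section~\ref{sec:proof}. Section~\ref{sec:extension} extends it to pointwise discarding, and Section~\ref{sec:conclusions} concludes.

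\subsection{Notation}

We write $[N]=\{1,\ldots,N\}$. Among scalars $\gamma_1,\ldots,\gamma_N$, the $(r+1)$-th smallest, counted with multiplicity, is $\gamma_{1+r:N}$. Thus $\gamma_{1+r:N}\ge t$ exactly when at most $r$ of the $\gamma_i$ are smaller than $t$. For $p\in[0,1]$, let
\[
\Bin(r;N,p)\doteq\sum_{i=0}^{\min\{r,N\}}\binom Ni p^i(1-p)^{N-i}.
\]
This is the probability that at most $r$ of $N$ independent uniform points of $[0,1]$ fall in $[0,p]$, so it is nonincreasing in $p$.

\section{Problem formulation}\label{sec:formulation}

We work in the setting of \cite{MMLAD}. The design parameter $\theta$ is restricted to $\Theta\subseteq\R^{n_\theta}$, and the uncertainty $w$ has an arbitrary distribution $\Pw$. Measurable functions $F(w)\in\R^{n_\ell\times n_\theta}$ and $g(w)\in\R^{n_\ell}$ define the sets
\[
\X(w)\doteq\{\theta\in\Theta: F(w)\theta\le g(w)\}.
\]
We say that $\theta\in\R^{n_\theta}$ \emph{violates} $w$ if at least one of the $n_\ell$ inequalities fails.

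\begin{definition}[Chance constrained set]
For $\theta\in\R^{n_\theta}$ and $\varepsilon\in(0,1)$, let
\[
\viol(\theta)\doteq\Pw\{\theta\text{ violates }w\},\qquad
\Xe\doteq\{\theta\in\Theta:\viol(\theta)\le\varepsilon\}.
\]
\end{definition}

A center $\theta_c$ and a nonempty shape $\Su\subseteq\R^{n_\theta}$ are fixed before sampling. The candidate approximations of $\Xe$ are
\[
\Su(t)\doteq\{\theta_c+ts: s\in\Su\},\qquad 0\le t<\infty.
\]
To allow for constraints that never become active, we let $\Su(\infty)$ be the union of these sets.

\begin{definition}[Scaling factor]\label{def:factor}
If $\theta_c\notin\X(w)$, set $\gamma(w)\doteq0$. Otherwise, $\gamma(w)$ is the largest $t\in[0,\infty]$ such that $\Su(t)\subseteq\X(w)$.
\end{definition}

As in \cite{MMLAD}, the definition presupposes that this largest value exists, which is automatic if $\Theta$ is closed and convex. Also as there, $\gamma(w)$ is treated as a random variable, although Remark~\ref{rem:meas} shows that its measurability can be dispensed with. Given iid samples $w^{(1)},\ldots,w^{(N)}$ from $\Pw$, with joint law $\PN$, and an integer $0\le r<N$, the procedure returns $\Su(\bar\gamma)$, where
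\begin{equation}\label{eq:gbar}
\gamma_i\doteq\gamma(w^{(i)}),\quad i\in[N],\qquad \bar\gamma\doteq\gamma_{1+r:N}.
\end{equation}
The problem is to bound the probability that $\Su(\bar\gamma)\not\subseteq\Xe$.

\begin{example}[Tangents to a circle]\label{ex:circle}
Following \cite[Example 1]{MMLAD}, let $\Theta=\R^2$ and consider the constraint $w^\top\theta\le1$, with $w$ uniform on the unit circle. For $0\le a<1/2$, a point of norm $1/\cos(\pi a)$ violates exactly those $w$ in an open arc of length $2\pi a$. Its probability of violation is therefore $a$. Take $\theta_c=0$, let $\Su$ be the closed unit disc, and let $\varepsilon<1/2$. Then $\Xe=\Su(1/\cos(\pi\varepsilon))$. Here $\gamma(w)=1$ for every $w$, so all the $\gamma_i$ are tied and $\bar\gamma=1$.
\end{example}

\section{Overview of earlier arguments}\label{sec:overview}

The first two approaches below establish that, with confidence $1-\Bin(r;N,\varepsilon)$, a new sample $w$ satisfies
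\begin{equation}\label{eq:intermediate}
\Pw\{\gamma(w)<\bar\gamma\}\le\varepsilon.
\end{equation}
For $\bar\gamma>0$, this is turned into a bound on the probability that $w$ is violated somewhere in $\Su(\bar\gamma)$, and then into a bound for each point. The case $\bar\gamma=0$ is handled separately.

\subsection{Scenario techniques}

In \cite[Appendix A.2]{MMLAD}, $\bar\gamma$ is viewed as the solution of a scalar random convex program with $r$ discarded constraints, and the theorems of \cite{Calafiore10,CampiGaratti11} are invoked. The probabilistic work is done inside those theorems. Their nondegeneracy conditions require attention when the $\gamma_i$ are tied, as in Example~\ref{ex:circle}. Recent accounts of this scalar program and its relation to conformal prediction include \cite{OSullivan25,Calafiore26}.

\subsection{Quantile techniques}\label{sec:quantile}

Statement \eqref{eq:intermediate} is a one-sided tolerance bound in the tradition of \cite{Wilks41,ScheffeTukey45}, classically proved by transforming to uniform order statistics. In the control literature it appears in \cite[Theorem 3]{ChenZhou98} and in \cite{Alamo18}; see also \cite[Property 1]{Mirasierra21}.

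The simplest complete proof of it that we know is Vovk's \cite[Propositions 2a and 2b]{Vovk12}. In our notation, it introduces the quantile $q=\inf\{t:\Pw\{\gamma(w)<t\}>\varepsilon\}$. A limit from each side of $q$ gives
\begin{equation}\label{eq:sandwich}
\Pw\{\gamma(w)<q\}\le\varepsilon\le\Pw\{\gamma(w)\le q\},
\end{equation}
where the outer terms differ if $q$ is an atom. The right inequality and a binomial count bound the probability that $\bar\gamma>q$. The left inequality gives \eqref{eq:intermediate} when $\bar\gamma\le q$.

\subsection{Pointwise techniques}\label{sec:pointwise}

Our proof draws on three known ideas. First, a fixed infeasible point is unlikely to violate few samples. Luedtke and Ahmed \cite{LuedtkeAhmed08} use this together with a union bound over a finite set of points. Second, to bound the probability of wrongly accepting a whole family of requirements, it is enough to look at one requirement that fails. This is the intersection--union principle of Berger \cite{Berger82}. Third, pointwise confidence bounds suffice to select a member of a nested family. This underlies the calibration theorem of Bates et al.\ \cite[Theorem 1]{Bates21}, which is the closest precedent for our second step, and fixed-sequence testing \cite{LTT}. In chance constrained optimization, Lan, Wang and Lam \cite{Lan26} have recently used nesting to calibrate a decision rule along a segment.

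\section{The one-point proof}\label{sec:proof}

The following is \cite[Theorem 1]{MMLAD}. The distribution may have atoms, and the shape need not be convex or bounded, or contain the origin. Condition \eqref{eq:bin} forces $r<N$, so $\bar\gamma$ is defined.

\begin{theorem}[Probabilistic scaling]\label{th:main}
Let $\varepsilon,\delta\in(0,1)$ and $\theta_c\in\Xe$. Suppose that the integers $r\ge0$ and $N\ge1$ satisfy
\begin{equation}\label{eq:bin}
\Bin(r;N,\varepsilon)\le\delta,
\end{equation}
and let $\bar\gamma$ be obtained from $N$ iid samples as in \eqref{eq:gbar}. Then $\Su(\bar\gamma)\subseteq\Xe$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Call $t\in[0,\infty]$ \emph{unsafe} if $\Su(t)$ contains a point $\theta$ with $\viol(\theta)>\varepsilon$. Every $\Su(\gamma_i)$ lies in $\Theta$, so the conclusion can fail only if $\bar\gamma$ is unsafe. If no $t$ is unsafe, we are done.

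\emph{Step 1.} Fix an unsafe $t$ and such a point $\theta$. Since $\theta_c\in\Xe$, we have $t>0$. If $\gamma_i\ge t$, then $\theta$ lies on a segment from $\theta_c$ to a point of $\Su(\gamma_i)$. By Definition~\ref{def:factor}, both endpoints satisfy the linear inequalities of sample $i$, and hence so does $\theta$. Thus $\bar\gamma\ge t$ implies that the fixed point $\theta$ violates at most $r$ of the $N$ independent samples, and
\begin{equation}\label{eq:key}
\PN\{\bar\gamma\ge t\}\le\Bin(r;N,\viol(\theta))\le\Bin(r;N,\varepsilon)\le\delta.
\end{equation}

\emph{Step 2.} Choose unsafe $t_1\ge t_2\ge\cdots$ tending to the infimum of the unsafe values, all equal to it if it is unsafe. If $\bar\gamma$ is unsafe, then $\bar\gamma\ge t_k$ for some $k$. These events increase with $k$, so by \eqref{eq:key} their union has probability $\lim_k\PN\{\bar\gamma\ge t_k\}\le\delta$.
\end{proof}

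\begin{remark}[Comparison with the quantile proof]
The route of Section~\ref{sec:quantile} also needs the segment observation and a binomial count. It needs in addition the distribution function of $\gamma(w)$, its quantile, the two limits in \eqref{eq:sandwich}, and the passage from \eqref{eq:intermediate} back to individual points. Here these are replaced by the choice of $\theta$ and one limit. The inequality $\viol(\theta)>\varepsilon$, on which the count rests, holds by definition.

Should \eqref{eq:intermediate} itself be wanted, the same scheme gives it. Call $t$ unsafe when $p_t\doteq\Pw\{\gamma(w)<t\}>\varepsilon$. Then $\PN\{\bar\gamma\ge t\}=\Bin(r;N,p_t)\le\delta$, and Step 2 is unchanged.
\end{remark}

The explicit sample size in \cite[Corollary 1]{MMLAD} has constant $7.47$ and relies on an estimate from \cite{Alamo15}. The standard exponential moment bound, on which such estimates are based, gives it directly with a slightly smaller constant.

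\begin{corollary}[Explicit sample size]
Let $\varepsilon,\delta\in(0,1)$ and $\theta_c\in\Xe$. If
\[
N\ge\frac{6.52}{\varepsilon}\ln\frac1\delta
\qquad\text{and}\qquad
r=\Bigl\lfloor\frac{\varepsilon N}{2}\Bigr\rfloor,
\]
then $\Su(\bar\gamma)\subseteq\Xe$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Since $2^{r-i}\ge1$ for $i\le r$,
\[
\Bin(r;N,\varepsilon)\le\sum_{i=0}^N2^{r-i}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}
=2^r\Bigl(1-\frac\varepsilon2\Bigr)^N\le e^{-(1-\ln2)\varepsilon N/2}.
\]
As $2/(1-\ln2)<6.52$, condition \eqref{eq:bin} holds.
\end{proof}

For $\varepsilon=0.05$ and $\delta=10^{-6}$, this formula asks for $1802$ samples in place of $2065$.

\section{Scaling with pointwise discarding}\label{sec:extension}

Rule \eqref{eq:gbar} discards the same $r$ samples for all points of the set. The proof looks at one point at a time, so it does not need this restriction. Define
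\[
\X_{N,r}\doteq\{\theta\in\Theta:\theta\text{ violates at most $r$ of }w^{(1)},\ldots,w^{(N)}\}.
\]
The next result is proved in Appendix~\ref{app:pointwise} by the same two steps.

\begin{theorem}[Pointwise discarding]\label{th:pointwise}
Let $T\subseteq[0,\infty]$, and let $\Su_t\subseteq\R^{n_\theta}$, $t\in T$, be sets fixed before sampling, with $\Su_t\subseteq\Su_{t'}$ for $t\le t'$. Let $\varepsilon\in(0,1)$ and $0\le r<N$, and draw $N$ iid samples from $\Pw$. Outside an event of probability at most $\Bin(r;N,\varepsilon)$, we have
\begin{equation}\label{eq:implication}
\Su_t\subseteq\X_{N,r}\ \Longrightarrow\ \Su_t\subseteq\Xe
\qquad\text{for all }t\in T.
\end{equation}
\end{theorem}

If $\Su$ is star-shaped about the origin, the sets $\Su(t)$ are nested and the theorem applies to them. When $\bar\gamma>0$, the set $\Su(\bar\gamma)$ lies in at least $N-r$ of the sets $\X(w^{(i)})$, so it passes the test in \eqref{eq:implication}. Larger sets may pass as well.

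\begin{example}[Tangents to a circle, continued]
In Example~\ref{ex:circle}, $\Pw\{\gamma(w)<t\}=1$ for every $t>1$. No argument that goes through \eqref{eq:intermediate} can therefore certify a scale above $1$.

Now fix $0<a<\eta<\varepsilon<1/2$ and let $r=\lfloor\eta N\rfloor$. By the law of large numbers, $\Bin(r;N,\varepsilon)\to0$ as $N\to\infty$. By the Glivenko--Cantelli theorem, the fraction of samples in an arc of length $2\pi a$ tends to $a$ almost surely, uniformly over such arcs. Almost surely, then, for all large $N$ each such arc contains at most $r$ samples, which gives $\Su(1/\cos(\pi a))\subseteq\X_{N,r}$. With a suitable $\eta$, Theorem~\ref{th:pointwise} thus eventually certifies any given concentric disc strictly smaller than $\Xe$, while rule \eqref{eq:gbar} always returns the unit disc.
\end{example}

\section{Conclusions and extensions}\label{sec:conclusions}

The probabilistic scaling theorem follows from a binomial count at one infeasible point and the continuity of probability along increasing events.

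Linearity enters the proof of Theorem~\ref{th:main} only through the segment in Step 1. The proof therefore applies unchanged to constraints that are convex in $\theta$ and measurable in $w$, provided the scaling factor is defined. Theorem~\ref{th:pointwise} uses only that $\{w:\theta\text{ violates }w\}$ is measurable for each $\theta$.

The larger sets of Section~\ref{sec:extension} have a computational cost. The factor $\bar\gamma$ is found by treating the samples one at a time, whereas the test $\Su_t\subseteq\X_{N,r}$ couples them. We do not give an efficient algorithm for this test. Any tractable sufficient condition for it inherits the guarantee of Theorem~\ref{th:pointwise}, and finding good ones is a natural next step.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{th:pointwise}}\label{app:pointwise}

Call $t\in T$ unsafe if $\Su_t$ contains a point with probability of violation above $\varepsilon$. Since $\X_{N,r}\subseteq\Theta$, implication \eqref{eq:implication} can fail only at an unsafe $t$, so we may assume that one exists. Choose unsafe $t_1\ge t_2\ge\cdots$ as in Step 2, and points $\theta_k\in\Su_{t_k}$ with $\viol(\theta_k)>\varepsilon$. The event $E_k$ that $\theta_k$ violates at most $r$ samples has probability
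\[
\Bin(r;N,\viol(\theta_k))\le\Bin(r;N,\varepsilon).
\]
Suppose that \eqref{eq:implication} fails at $t$. For all large $k$ we have $t_k\le t$, and so $\theta_k\in\Su_t\subseteq\X_{N,r}$. Hence the event
\[
E\doteq\bigcup_{m\ge1}\ \bigcap_{k\ge m}E_k
\]
occurs. It is an increasing union of events of probability at most $\Bin(r;N,\varepsilon)$, so it obeys the same bound. \qed

\begin{remark}[On measurability]\label{rem:meas}
Define $E$ in the same way in the setting of Theorem~\ref{th:main}, with $\theta_k\in\Su(t_k)$. If $\bar\gamma$ is unsafe, then $\bar\gamma\ge t_k$ for all large $k$, and Step 1 shows that $E$ occurs. The event $E$ is measurable because $F$ and $g$ are. Thus $\Su(\bar\gamma)\subseteq\Xe$ holds outside an event of probability at most $\delta$, whether or not $\gamma(\cdot)$ is measurable.
\end{remark}

\end{document}
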